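\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,dsfont,enumitem}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfY}{\boldsymbol{Y}}
\newcommand{\bfU}{\boldsymbol{U}}
\newcommand{\bfone}{\boldsymbol{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indic}{\mathds{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{On Multivariate Records from Random Vectors with Pairwise Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

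\begin{abstract}
Let $T$ be the index of the last complete record among independent copies of a random vector in $\R^d$, $d\ge2$, with continuous margins. For independent components, Falk, Khorrami and Padoan showed that $\Pr(T\ge2)$ is of order $2^{-d}$ and that $\E(T)\to1$ as $d\to\infty$. We determine what remains of these results when the components are only pairwise independent. The first observation is still the terminal record with probability $1-O(d^{-5/3})$, and a probabilistic construction shows that the order $d^{-5/3}$ is attained. For $n\ge3$ the largest possible value of $\Pr(T\ge n)$ is of order $1/(nd^2)$, and $\E(T)$ can be infinite in every dimension. If $d\ge3$ and any three components are independent, the largest possible value of $\E(T)-1$ is of order $d^{-2}$.
\end{abstract}

\textbf{Keywords and phrases:} Multivariate records, complete records, terminal record, pairwise independence, high dimension.

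\section{Introduction}

Consider a sequence $\bfX_1,\bfX_2,\dots$ of independent and identically distributed (iid) random vectors in $\R^d$, $d\ge2$, with continuous margins. Inequalities between vectors are read componentwise. Put
\[
I_n:=\indic(\bfX_n>\bfX_m\text{ for all }m<n),\qquad T:=\sup\{n:I_n=1\}.
\]
If $I_n=1$, then $\bfX_n$ is called a \emph{complete record}. If $T$ is finite, $\bfX_T$ is the \emph{terminal} one.

Falk, Khorrami and Padoan (2017) found the law of $T$ for independent components. They deduced that
\begin{equation}\label{eq:FKP}
2^{-d}\le\Pr(T\ge2)\le3\cdot2^{-d},\qquad \E(T)<\infty\ \text{ for }d\ge3,\qquad \E(T)\xrightarrow[d\to\infty]{}1,
\end{equation}
and that in high dimension $\bfX_T$ is distributed almost like $\bfX_1$.

We ask how far the hypothesis behind \eqref{eq:FKP} can be weakened. One independent pair of components already gives $\Pr(I_n=1)\le n^{-2}$, and hence $T<\infty$ almost surely. So it is natural to assume only that the components are \emph{pairwise} independent. Our main result is that, over all such distributions,
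\begin{equation}\label{eq:main}
c\,d^{-5/3}\le\sup\Pr(T\ge2)\le C\,d^{-5/3}
\end{equation}
with absolute constants $c,C>0$. Thus the first observation remains terminal with high probability. The two statements on $\E(T)$ in \eqref{eq:FKP} can fail under pairwise independence, but they hold as soon as any three components are independent.

Complete records with dependent components have been studied in fixed dimension by Goldie and Resnick (1989), Gnedin (1998) and Dombry, Falk and Zott (2015), among others. For domination in growing dimension with independent components, see Jacobovic and Zuk (2022) and Ilienko and Jin (2026).

The work closest to \eqref{eq:main} concerns bits. The probability that $d$ pairwise, or three-wise, independent fair bits all equal one is $O(1/d)$, and this order is attained; see Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011). Applied to the $d$ comparisons between $\bfX_1$ and $\bfX_2$, this yields $\Pr(I_2=1)=O(1/d)$. Placing $\bfX_1$ below and $\bfX_2$ above all medians yields examples of order $d^{-2}$. By \eqref{eq:main}, neither exponent is the right one under pairwise independence.

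Section~\ref{sec:terminal} states the results and proves the upper bounds. Section~\ref{sec:late} constructs a distribution with late complete records. Section~\ref{sec:dual} proves a dimension-free inequality for nonnegative sums of bivariate functions, which Section~\ref{sec:two} uses to obtain the lower bound in \eqref{eq:main}. We do not determine the best constants, nor the sharp rates when any four or more components are independent.

\section{Terminal record}\label{sec:terminal}

Let $\cP_k(d)$ be the class of distributions on $\R^d$ with continuous margins under which any $k$ components are independent. We write $x\lesssim y$ if $x\le Cy$ with an absolute constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\roman*)]
\item For $d\ge2$,
\[
\sup_{\cP_2(d)}\Pr(T\ge2)\asymp\sup_{\cP_2(d)}\Pr(\bfX_1<\bfX_2)\asymp d^{-5/3}.
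\]
\item For $d\ge2$ and $n\ge3$,
\[
\sup_{\cP_2(d)}\Pr(T\ge n)\asymp\frac1{nd^2}.
\]
For each $d$, one distribution attains this order for all $n$, and so has $\E(T)=\infty$.
\item For $d\ge3$,
\[
\sup_{\cP_3(d)}\Pr(T\ge2)\asymp\sup_{\cP_3(d)}\bigl(\E(T)-1\bigr)\asymp d^{-2}.
\]
\end{enumerate}
\end{theorem}

In particular, on $\cP_2(d)$ the laws of $\bfX_T$ and $\bfX_1$ are within $O(d^{-5/3})$ in total variation.

We may assume uniform margins on $(0,1)$. In this section $\bfU=(U_1,\dots,U_d)$ is a generic observation, with pairwise independent components, and $\bfU'$ is an independent copy. Put $\Sigma(\bfx):=\sum_ix_i$.

\begin{lemma}\label{lem:small}
Let $\bfx\in[0,1]^d$ and $z\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $\Pr(\bfU\ge\bfx)\le1/(1+\Sigma(\bfx))$.
\item $\Pr(\bfU\ge\bfx,\ \Sigma(\bfU-\bfx)\le z)\lesssim z^2/d^2$. For $z\le d/8$ this probability is also $\lesssim z/d^2$.
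\item Suppose that $d\ge3$ and that any three components are independent. Then $\Pr(\Sigma(\bfU)\le z)\lesssim z^3/d^3$ and, for $z\le d/16$,
\[
\Pr(\Sigma(\bfU)\le z)\lesssim \frac{z^2}{d^3},\qquad
\Pr(\bfU\ge\bfx,\ \Sigma(\bfU-\bfx)\le z)\lesssim(1-\max_ix_i)\frac z{d^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A sum $N$ of pairwise independent indicators satisfies $\Var N\le\E N$. Hence $\Pr(N>0)\ge(\E N)^2/\E N^2\ge\E N/(1+\E N)$. Taking $N=\#\{i:U_i<x_i\}$ gives (i).

For (ii), put $\delta=2z/d$ and $N=\#\{i:x_i\le U_i\le x_i+\delta\}$. The event in question forces $N>d/2$, and so $N(N-1)\ge d^2/8$. Since $\E(N(N-1))\le d^2\delta^2$, its probability is at most $8\delta^2$. If $z\le d/8$, then $\E N\le d\delta\le d/4$, and Chebyshev's inequality gives the bound $16\delta/d$.

In (iii), conditioning on $U_i$ leaves the other $d-1$ components pairwise independent and uniform, so (ii) applies to them. The last bound follows by choosing $i$ with $x_i$ maximal. The other two follow from
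\[
\Pr(\Sigma(\bfU)\le z)\le\frac2d\sum_{i=1}^d\Pr\Bigl(U_i\le\frac{2z}d,\ \sum_{j\ne i}U_j\le z\Bigr).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:upper}
On $\cP_2(d)$ we have $\Pr(I_2=1)\lesssim d^{-5/3}$, and $\Pr(I_n=1)\lesssim(nd)^{-2}$ for $n\ge3$.
\end{prop}

\begin{proof}
Put $D=\Sigma(\bfone-\bfU)$. Lemma~\ref{lem:small} applies to $\bfone-\bfU$ as well. Conditioning on the $n$th observation and using part (i), we obtain
\begin{equation}\label{eq:moment}
\Pr(I_n=1)\le\E\bigl((1+D)^{1-n}\bigr)=(n-1)\int_0^\infty\frac{\Pr(D\le z)}{(1+z)^n}\,dz.
\end{equation}
For $n\ge4$, the bound $\Pr(D\le z)\lesssim z^2/d^2$ makes this $\lesssim d^{-2}/((n-2)(n-3))$. For $n=3$, use the bound $z/d^2$ on $[0,d/8]$ and the bound $1$ beyond.

Now let $n=2$. Put $\Delta(\bfx)=|\Sigma(\bfx)-d/2|$, so that $\E(\Delta(\bfU)^2)=d/12$. Split the event $\{\bfU\le\bfU'\}$ according to which of $\Delta(\bfU)$, $\Delta(\bfU')$ is larger. The reflection $\bfx\mapsto\bfone-\bfx$ preserves our assumptions and exchanges the two cases. It therefore suffices to bound $\E\psi(\bfU)$, where
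\[
\psi(\bfx):=\Pr\bigl(\bfU'\ge\bfx,\ \Delta(\bfU')\le\Delta(\bfx)\bigr)\le\Pr\bigl(\bfU'\ge\bfx,\ \Sigma(\bfU'-\bfx)\le2\Delta(\bfx)\bigr).
\]
By parts (i) and (ii) of the lemma, the region $\Sigma(\bfx)\le d/8$ contributes at most
\begin{equation}\label{eq:corner}
\int_0^\infty\frac{\Pr(\Sigma(\bfU)\le\min(z,d/8))}{(1+z)^2}\,dz\lesssim\frac{\log d}{d^2}.
\end{equation}
Outside that region $\psi(\bfx)\lesssim\Delta(\bfx)/d^2$, by part (ii) if $\Delta(\bfx)\le d/16$ and by part (i) otherwise.

There is a second bound on $\psi$. Let $\gamma(\bfx)$ be the second smallest of the numbers $1-x_i$. Pairwise independence gives $\psi\le\gamma^2$. Chebyshev's inequality for $\#\{i:U_i\ge1-u\}$ gives $\Pr(\gamma(\bfU)>u)\le4/(du)$. For any $\tau>0$, the remaining contribution is thus at most a constant times
\[
\E\bigl(\gamma^2\indic(\gamma\le\tau)\bigr)+d^{-2}\E\bigl(\Delta\indic(\gamma>\tau)\bigr)\lesssim\frac\tau d+\frac1{d^2\sqrt\tau},
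\]
where we used the Cauchy--Schwarz inequality for the second term. Take $\tau=d^{-2/3}$.
\end{proof}

Summing over $n$ proves the upper bounds in parts (i) and (ii) of Theorem~\ref{thm:main}. The next proposition and example prove part (iii), since $\Pr(T\ge2)\le\E(T)-1$.

\begin{prop}
On $\cP_3(d)$, $d\ge3$, we have $\E(T)-1\lesssim d^{-2}$.
\end{prop}

\begin{proof}
We use $T-1\le\sum_{n\ge2}nI_n$. For $n\ge5$, inequality \eqref{eq:moment} and Lemma~\ref{lem:small}(iii) give $\Pr(I_n=1)\lesssim(nd)^{-3}$. Proposition~\ref{prop:upper} covers $n=3,4$.

For $n=2$ we bound $\E\psi(\bfU)$ again. The region $\Sigma(\bfx)\le d/16$ contributes $O(d^{-2})$, by the computation \eqref{eq:corner} with the bound $z^2/d^3$. Outside it $\psi\le16/d$, and $\Pr(\Delta>d/32)\lesssim1/d$. On $\{\Delta\le d/32\}$, Lemma~\ref{lem:small}(iii) gives $\psi\lesssim\gamma\Delta/d^2$. Finally, $\E(\gamma\Delta)\le(\E\gamma^2\,\E\Delta^2)^{1/2}\lesssim1$.
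\end{proof}

\begin{ex}
We use the standard construction of three-wise independent bits. Let $d\le2^m<2d$, and choose distinct $v_1,\dots,v_d\in\mathbb F_2^m$. For $(\alpha,\beta)$ uniform on $\mathbb F_2\times\mathbb F_2^m$, any three of the fair bits $B_i=\alpha+\langle\beta,v_i\rangle$ are independent. Put $U_i=(B_i+V_i)/2$, with independent uniform variables $V_i$. Each of the events ``all $B_i=0$'' and ``all $B_i=1$'' has probability at least $1/(4d)$. Hence $\Pr(I_2=1)\ge1/(16d^2)$.
\end{ex}

\section{Late complete records}\label{sec:late}

The following result completes part (ii) of Theorem~\ref{thm:main}.

\begin{prop}
For every $d\ge2$ there is a distribution in $\cP_2(d)$ with $\Pr(T\ge n)\ge1/(512nd^2)$ for all $n\ge2$.
\end{prop}

\begin{proof}
We specify the law of $\bfY=\bfone-\bfU$. Put $\tau=1/d$ and $\lambda_l=2^{-l}\tau$. The intervals $J_l=(\lambda_l,2\lambda_l]$, $l\ge1$, partition $(0,\tau]$. Add up the following measures, in which all components not mentioned are independent and uniform on $(\tau,1)$:
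\begin{enumerate}[label=(\alph*)]
\item for each $l$, mass $\lambda_l^2$ spread uniformly over $J_l^d$;
\item for each $i<j$, the measure under which $(Y_i,Y_j)$ has density $1$ on $\bigcup_{l\ne l'}J_l\times J_{l'}$ and $0$ elsewhere;
\item for each $i$, the measure under which $Y_i$ has density $\tau+(d-2)\lambda_l$ on $J_l$, $l\ge1$, and $0$ elsewhere.
\end{enumerate}
On $J_l$, each $Y_i$ receives the density $\lambda_l+(d-1)(\tau-\lambda_l)+\tau+(d-2)\lambda_l=1$. The total mass is therefore at most $d\tau=1$. Spread the rest uniformly over $(\tau,1)^d$.

Each pair $(Y_i,Y_j)$ has density $1$ on $(0,\tau]^2$. On $(0,\tau]\times(\tau,1)$ its density does not depend on the second argument, so the marginal density just computed forces it to be $1$. The same holds on the transposed rectangle. On $(\tau,1)^2$ the density is constant, hence also $1$. Thus the components are uniform and pairwise independent.

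Choose $l$ with $1/(16nd)<\lambda_l\le1/(8nd)$. For $n\le m<2n$, consider the event that $\bfY_m\in J_l^d$, while all components of all other $\bfY_k$, $k<2n$, exceed $2\lambda_l$. It implies $I_m=1$ and has probability at least $\lambda_l^2(1-4nd\lambda_l)\ge\lambda_l^2/2$. These $n$ events are disjoint, which gives the assertion.
\end{proof}

\section{Nonnegative sums of bivariate functions}\label{sec:dual}

Pairwise independent laws are dual, in the sense of linear programming, to nonnegative sums of bivariate functions. This duality also underlies the work on bits cited in the introduction. There symmetry reduces the problem to polynomials in one variable. Our construction has no such symmetry, and its alphabet grows with $d$.

Let $\pi$ be a strictly positive probability on the alphabet $A=\{1,\dots,q\}$. Give the point $(i,a)$ of $\Omega=\{1,\dots,d\}\times A$ the mass $\pi(a)$. Integrals and the $L^2$ norm $\|\cdot\|$ refer to this measure. We always write $s=(i,a)$, $t=(j,b)$ and $t'=(j',b')$. For $S\subseteq\{1,\dots,d\}$ put $\Omega_S=S\times A$. Functions on subsets are extended by zero. Centring is the orthogonal projection
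\[
\Pi u(i,a):=u(i,a)-\sum_{b}\pi(b)u(i,b).
\]

Let $\cG$ be the set of nonnegative functions on $A^d$ that are sums of functions of two coordinates and have mean one under $\pi^d$. Each $g\in\cG$ has a Hoeffding decomposition
\[
g(\bfx)=1+\sum_ig_1(i,x_i)+\frac12\sum_{i,j}g_2\bigl((i,x_i),(j,x_j)\bigr).
\]
Here $g_1$ and $g_2$ are centred in each argument, and $g_2$ is symmetric and vanishes on the \emph{diagonal blocks} $\{i=j\}$. Conditional means of $g$ given at most two coordinates lie in $[0,(\min\pi)^{-2}]$, so
\begin{equation}\label{eq:crude}
|g_1|,\ |g_2|\le2(\min\pi)^{-2}.
\end{equation}
For a kernel $k$ on $\Omega^2$ define the seminorm
\[
N(k):=\sup_{g\in\cG}\Bigl|\iint g_2\,k\Bigr|.
\]
It is unaffected by transposing $k$, by altering its diagonal blocks, or by adding a kernel that does not depend on $a$.

For a function $u$ on $\Omega$, the quantity
\[
Q_g(u):=1+\int g_1u+\frac12\iint g_2\,(u\otimes u)
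\]
is the integral of $g$ against the product of the signed measures $(1+\Pi u(i,\cdot))\pi$. Therefore
\begin{equation}\label{eq:pos}
Q_g(u)\ge0\quad\text{whenever }\Pi u\ge-1.
\end{equation}
Also $g(\bfx)=Q_g(e_{\bfx})$, where $e_{\bfx}(i,a):=\indic(x_i=a)/\pi(a)$.

We apply \eqref{eq:pos} by sampling the coordinates in $S$ and letting them bias the others. Let $\bfy=(y_i)_{i\in S}$ be iid with law $\pi$, and let $H_t$, $t\in\Omega_{S^c}$, be functions of $\bfy$ with mean zero. Let $u_{\bfy}$ equal $e_{\bfy}$ on $\Omega_S$ and $t\mapsto H_t$ on $\Omega_{S^c}$. Since $g_1,g_2$ are centred,
\begin{equation}\label{eq:tilt}
\E Q_g(u_{\bfy})=1+\iint g_2\,\Phi+\frac12\iint g_2\,\Theta,
\end{equation}
where $\Phi(s,t):=\E(H_t\mid y_i=a)$ on $\Omega_S\times\Omega_{S^c}$ and $\Theta(t,t'):=\E(H_tH_{t'})$ on $\Omega_{S^c}^2$.

Let $\|k\|_{\mathrm{op}}$ denote the norm of $k$ as an integral operator on $L^2$, and put
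\[
\|k\|_*:=\max\Bigl(\|k\|_\infty,\ \max_s\|k(s,\cdot)\|,\ \max_t\|k(\cdot,t)\|,\ \|k\|_{\mathrm{op}}\Bigr).
\]
By Schur's test,
\begin{equation}\label{eq:schur}
\|k\|_*\le\max\Bigl(\|k\|_\infty,\ \max_s\int|k(s,\cdot)|,\ \max_t\int|k(\cdot,t)|\Bigr).
\end{equation}

The next proof absorbs its error terms into the unknown best constant. This device comes from the truncation proof of Grothendieck's inequality; see Diestel, Jarchow and Tonge (1995, Ch.~1).

\begin{lemma}\label{lem:G}
For all $d,q,\pi$ and all kernels $k$ we have $N(k)\lesssim\|k\|_*$.
\end{lemma}

\begin{proof}
Let $M=\sup\{N(k):\|k\|_*\le1\}$, which is finite by \eqref{eq:crude}. Take a kernel of norm at most one, restrict it to $\Omega_S\times\Omega_{S^c}$ and centre it in $s$. Call the result $k$, so that $\|k\|_*\le2$. For $0<\eps\le1$ put
\[
Y_t=\eps\sum_{i\in S}k((i,y_i),t),\qquad Y_t^i=Y_t-\eps k((i,y_i),t),\qquad H_t=\tfrac14(\sin Y_t-\E\sin Y_t).
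\]
Then $|H_t|\le1/2$, so \eqref{eq:tilt} is nonnegative by \eqref{eq:pos}. Also $\E Y_t^2\le4\eps^2$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\bigl|\sin(Y_t^i+\eps k(s,t))-\sin Y_t^i-\eps k(s,t)\cos Y_t\bigr|\le\eps^2\bigl(k(s,t)^2+k((i,y_i),t)^2\bigr).
\end{equation}
Take expectations here and use $|1-\E\cos Y_t|\le2\eps^2$ and \eqref{eq:schur}. Up to a kernel that does not depend on $a$, we find that $4\Phi=\eps k+k'$ with $\|k'\|_*\lesssim\eps^2$.

Next we bound $\Theta$. For a function $h$ on $\Omega_{S^c}$, the Efron--Stein inequality and \eqref{eq:taylor} give
\begin{align*}
\Var\int h(t)\sin Y_t\,dt
&\le\sum_{i\in S}\sum_a\pi(a)\E\Bigl(\int h(t)\bigl[\sin(Y^i_t+\eps k(s,t))-\sin Y_t^i\bigr]dt\Bigr)^2\\
&\le3\eps^2\|k\|_{\mathrm{op}}^2\E\|h\cos Y\|^2+6\eps^4\|k^2\|_{\mathrm{op}}^2\|h\|^2\lesssim\eps^2\|h\|^2.
\end{align*}
Here $k^2$ is the pointwise square, whose operator norm is at most $4$ by \eqref{eq:schur}. Thus $\|\Theta\|_{\mathrm{op}}\lesssim\eps^2$. Moreover $\Theta(t,t)\lesssim\eps^2$. As $\Theta$ is a covariance kernel, $\Theta(t,t')^2\le\Theta(t,t)\Theta(t',t')$ and $\|\Theta(t,\cdot)\|^2\le\Theta(t,t)\|\Theta\|_{\mathrm{op}}$. Hence $\|\Theta\|_*\lesssim\eps^2$.

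Applying \eqref{eq:tilt} to $k$ and to $-k$, we obtain $N(k)\le4/\eps+C\eps M$ with an absolute constant $C\ge1$. Off the diagonal blocks, any kernel is four times the average over $S$ of its restrictions to $\Omega_S\times\Omega_{S^c}$. So $M\le16/\eps+4C\eps M$, and the choice $\eps=1/(8C)$ proves the lemma.
\end{proof}

For functions on $\Omega$ put $|u|_*:=\max(\|u\|_\infty,\|u\|)$. Then
\begin{equation}\label{eq:rankone}
N(u\otimes v)\lesssim|u|_*|v|_*,\qquad \sup_{g\in\cG}\Bigl|\int g_1u\Bigr|\lesssim|u|_*.
\end{equation}
The first bound is a case of the lemma. The second follows from the first and \eqref{eq:pos}, applied to $\pm u/(2|u|_*)$.

\section{A complete record at time two}\label{sec:two}

It remains to prove the lower bound in Theorem~\ref{thm:main}(i). Independent components take care of any bounded range of $d$, so let $d$ be large. Put
\[
q:=\lceil d^{1/3}\rceil,\qquad L:=\log q.
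\]
We shall choose $d$ random points $\bfc_r\in A^d$ and give mass of order $q^{-4}$ to each of $\bfc_r$ and $\bfc_r+\bfone$. Two observations then form such a pair with probability at least of order $dq^{-8}\asymp d^{-5/3}$. The task is to complete these atoms to a pairwise independent law.

For this the shift by one must hardly change the law of a coordinate, so we make the extreme symbols rare. Put
\[
\omega(x):=1+\frac xL+\frac{x^2}q.
\]
Let $\rho$ be the probability on $\{1,\dots,q-1\}$ proportional to $\omega(\min(a,q-a))$, with $\rho(0)=\rho(q)=0$. For $a\in A$ define
\[
\pi(a):=\frac{\rho(a)+\rho(a-1)}2,\qquad \nu(a):=\min(a,q+1-a),\qquad f(a):=\frac{\rho(a)}{\pi(a)}-1.
\]
The normalizing constant of $\rho$ is of order $q^2$, so $\pi(a)\asymp\omega(\nu(a))/q^2$. Consequently
\begin{equation}\label{eq:pi}
\rho\le2\pi,\qquad q^{-2}\lesssim\pi(a)\lesssim q^{-1},\qquad \frac{\nu(a)}{q^2\pi(a)}\lesssim\min\Bigl(L,\frac q{\nu(a)}\Bigr).
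\end{equation}
Furthermore $|f|\le1$ and
\begin{equation}\label{eq:chi}
\sum_a\pi(a)f(a)^2\lesssim\frac1{q^2}\Bigl(1+\sum_{x=1}^q\frac{(1/L+x/q)^2}{\omega(x)}\Bigr)\lesssim\frac1{q^2}\Bigl(1+\sum_{x=1}^q\Bigl(\frac1{Lx}+\frac1q\Bigr)\Bigr)\lesssim\frac1{q^2}.
\end{equation}

Let $c_{ri}$, $1\le r,i\le d$, be iid with law $\rho$, and put $\bfc_r=(c_{r1},\dots,c_{rd})$. Let $\sigma_{ri}$ be independent uniform signs, and define
\[
\eta_r(i,a):=\sigma_{ri}\frac{\indic(c_{ri}=a)}{\pi(a)}.
\]
Let $\theta(a,b)$ equal $1$, $1/2$ or $0$ according as $\nu(a)$ is smaller than, equal to or larger than $\nu(b)$. Its role is to let only the rarer of two symbols bias the other.

Lemma~\ref{lem:G} cannot be applied directly to the kernel in the next lemma. We first use a Riesz product, a tool employed by Blei (1987) for Grothendieck's inequality, and apply Lemma~\ref{lem:G} to the covariance which this product creates.

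\begin{lemma}\label{lem:core}
There is an absolute constant $\eps>0$ such that, for every $S$, the kernel
\[
k(s,t):=\eps q^{-4}\theta(a,b)\sum_{r=1}^d\eta_r(s)\eta_r(t),\qquad s\in\Omega_S,\ t\in\Omega_{S^c},
\]
satisfies $\E N(k)\lesssim1$.
\end{lemma}

\begin{proof}
Implied constants do not depend on $\eps\le1$, which is taken small enough at finitely many places. Let $\bfy$ be as in \eqref{eq:tilt}, independent of $(c,\sigma)$. Call an event \emph{likely} if it fails with probability $O(q^{-100})$. Note that $\Omega$ has at most $q^4$ points.

\medskip
\emph{Step 1: norms of $k$.} Since $d\pi(a)\gtrsim q$, Chernoff's bound shows that it is likely that
\begin{equation}\label{eq:counts}
\#\{r:c_{rj}=b\}\le4d\pi(b),\qquad \#\{i\in S:y_i=a\}\le4d\pi(a)\qquad\text{for all }j,a,b.
\end{equation}
The first of these bounds gives $\sum_r\eta_r(t)^2\le4d/\pi(b)$.

For $i\ne j$, the count $\#\{r:c_{ri}=a,\ c_{rj}=b\}$ is binomial with mean $\mu\le4q^3\pi(a)\pi(b)$. It exceeds $z=C_0q^4\pi(a)\pi(b)$ with probability at most $(e\mu/z)^z$. As $z\gtrsim C_0$, this is at most $q^{-200}$ for a large absolute constant $C_0$. So it is likely that
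\begin{equation}\label{eq:sup}
\|k\|_\infty\le C_0\eps.
\end{equation}

We need one result on random matrices (Bandeira and van Handel 2016, Corollary 3.12). Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $\beta$. If the variances in each row sum to at most $v^2$, then $\Pr(\|X\|\ge3v+z)\le n\exp(-z^2/(C\beta^2))$ for $z\ge0$, with an absolute constant $C$. The $d\times d$ matrix
\[
M_a:=\bigl(\sqrt{\pi(a)}\,\eta_r(i,a)\bigr)_{i,r}
\]
has independent symmetric entries of variance at most $2$ and size $O(q)$. Applying the result to its symmetric dilation with $z=\sqrt d$, we see that it is likely that $\|M_a\|\lesssim\sqrt d$ for all $a$.

Assume these bounds on $(c,\sigma)$. The column $k_t:=k(\cdot,t)$ is supported on the at most $2\nu(b)$ symbols $a$ with $\nu(a)\le\nu(b)$. By \eqref{eq:pi},
\begin{equation}\label{eq:col}
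\|k_t\|^2\le\eps^2q^{-8}\sum_{a:\,\nu(a)\le\nu(b)}\|M_a\|^2\sum_r\eta_r(t)^2\lesssim\eps^2\frac{\nu(b)}{q^2\pi(b)}\lesssim\eps^2\min\Bigl(L,\frac q{\nu(b)}\Bigr).
\end{equation}

Put $Ku(t):=\int k_t\,u$. If $u$ is supported on $S\times\{a\}$, the vector $x=(\int\eta_ru)_r$ has Euclidean norm $|x|\le\|M_a\|\|u\|$. Also $\|\sum_rx_r\eta_r\|^2=\sum_b|M_bx|^2\lesssim qd|x|^2$. Hence $\|Ku\|\lesssim\eps q^{-1/2}\|u\|$.

If $u$ is supported on $\{\nu(a)\le n\}$, summing over symbols with the Cauchy--Schwarz inequality gives $\|Ku\|\lesssim\eps\sqrt{n/q}\,\|u\|$. In particular $\|K\|_{\mathrm{op}}\lesssim\eps$. These symbols have total probability $O(n/q)$, so $\|u-\Pi u\|\lesssim\sqrt{n/q}\,\|u\|$. It follows that
\begin{equation}\label{eq:damp}
\|K\Pi u\|^2\lesssim\eps^2\frac nq\|u\|^2\qquad\text{if $u$ is supported on }\{\nu(a)\le n\}.
\end{equation}

\medskip
\emph{Step 2: the Riesz product and its covariance.} Put
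\[
\tilde k_t:=\Pi k_t,\qquad \Lambda_t:=\prod_{i\in S}\bigl(1+\tilde k_t(i,y_i)\bigr),\qquad H_t:=\tfrac12(\Lambda_t-1).
\]
For fixed $(c,\sigma)$, $H_t$ has mean zero, and the kernels in \eqref{eq:tilt} are
\[
\Phi(s,t)=\tfrac12\tilde k_t(s),\qquad 4\Theta=\prod_{i\in S}(1+\Gamma_i)-1,\qquad \Gamma_i(t,t'):=\sum_a\pi(a)\tilde k_t(i,a)\tilde k_{t'}(i,a).
\]
We claim that it is likely that $N(\Theta)\lesssim1$.

Let $\Gamma=\sum_i\Gamma_i$, which is the kernel of $K\Pi K^*$. We have $\Gamma(t,\cdot)=K\Pi k_t$ and $\Gamma_i(t,\cdot)=K\Pi(k_t\indic_{\{i\}\times A})$. Under the bounds of Step 1, \eqref{eq:col} and \eqref{eq:damp} therefore give
\begin{equation}\label{eq:gamma}
\|\Gamma\|_{\mathrm{op}}\lesssim1,\qquad \|\Gamma(t,\cdot)\|^2+\sum_i\|\Gamma_i(t,\cdot)\|^2\lesssim\frac{\nu(b)}q\|k_t\|^2\lesssim1.
\end{equation}

To bound single entries, let $j\ne j'$ and write
\[
\Gamma(t,t')=\sum_rv_r\eta_r(t'),\qquad v_r:=\eps q^{-4}\int\theta(a,b')\eta_r(s)\tilde k_t(s)\,ds.
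\]
The vector $v$ does not involve the signs $\sigma_{rj'}$. Under the bounds of Step 1,
\[
\frac{|v|^2}{\pi(b')^2}\lesssim\frac{q^{-8}\,d\,\nu(b')\|k_t\|^2}{\pi(b')^2}\lesssim\frac{L^2}q,
\]
by \eqref{eq:col} and \eqref{eq:pi}. Condition on everything except these signs. Whenever $v$ satisfies the last bound, Hoeffding's inequality shows that $|\Gamma(t,t')|>1$ has conditional probability at most $2\exp(-q/(CL^2))$. So it is likely that $|\Gamma|\le1$ off the diagonal blocks.

By \eqref{eq:sup} we may assume $|\Gamma_i|\le1/2$. Since $e^{x-x^2}\le1+x\le e^x$ for $|x|\le1/2$, off the diagonal blocks we obtain
\[
|4\Theta-\Gamma|\lesssim\min\Bigl(1,\ \Gamma^2+\sum_i\Gamma_i^2\Bigr).
\]
Now delete the diagonal blocks, which at most doubles an operator norm. By \eqref{eq:gamma} and \eqref{eq:schur}, the symmetric kernels $\Gamma$ and $4\Theta-\Gamma$ then both have $\|\cdot\|_*\lesssim1$. Lemma~\ref{lem:G} proves the claim.

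\medskip
\emph{Step 3: positivity.} We show that it is likely that
\begin{equation}\label{eq:Z}
Z_j:=\sum_b\pi(b)\Lambda_{(j,b)}\le2\qquad\text{for all }j\notin S.
\end{equation}
Fix $j$, and condition only on $\bfy$ and $(c_{rj},\sigma_{rj})_{r\le d}$, assuming that they satisfy \eqref{eq:counts}. Consider
\[
W_{ib}:=\tilde k_{(j,b)}(i,y_i)=\eps q^{-4}\sum_{r:\,c_{rj}=b}\eta_r(j,b)\,\sigma_{ri}\,\theta(c_{ri},b)\Bigl(\frac{\indic(c_{ri}=y_i)}{\pi(y_i)}-1\Bigr).
\]
These variables are symmetric. They are independent over $(i,b)\in S\times A$, because they involve disjoint sets of the pairs $(c_{ri},\sigma_{ri})$. Moreover, by \eqref{eq:counts} and \eqref{eq:pi},
\[
\sum_{i\in S}\E W_{ib}^2\le\eps^2q^{-8}\frac{4d}{\pi(b)}\sum_{i\in S}\Bigl(1+\frac{2\,\indic(\nu(y_i)\le\nu(b))}{\pi(y_i)}\Bigr)\lesssim\eps^2\frac{\nu(b)}{q^2\pi(b)}\lesssim\eps^2L.
\]
Let $p=1000$ and $\Lambda'_b=\prod_i\bigl(1+W_{ib}\indic(|W_{ib}|\le1/p)\bigr)$. For small $\eps$ we have $\Lambda'_b=\Lambda_{(j,b)}$ whenever \eqref{eq:sup} holds. The $\Lambda'_b$ are independent and positive, with mean one. Using $1+x\le e^x\le1+x+x^2$ for $|x|\le1$, we get, for small $\eps$,
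\[
\E\bigl((\Lambda'_b)^p\bigr)\le\exp\Bigl(p^2\sum_i\E W_{ib}^2\Bigr)\le q.
\]
Thus $\Pr(\Lambda'_b>q^{1/4})\le q^{-249}$. The sum $\sum_b\pi(b)\min(\Lambda'_b,q^{1/4})$ has mean at most one, and the squared ranges of its terms add up to $O(q^{-1/2})$. By Hoeffding's inequality it exceeds $2$ with probability at most $\exp(-\sqrt q/C)$. Hence \eqref{eq:Z} is likely.

\medskip
\emph{Step 4: conclusion.} By Markov's inequality, outside a set of $(c,\sigma)$ of probability $O(q^{-50})$, the bounds on $k$ and $\Theta$ hold and \eqref{eq:Z} fails with conditional probability at most $q^{-50}$. Fix such a $(c,\sigma)$, and write $\E_{\bfy}$ for the expectation over $\bfy$.

If \eqref{eq:Z} holds, then $\Pi u_{\bfy}(t)=(\Lambda_t-Z_j)/2\ge-1$ on $\Omega_{S^c}$, so $Q_g(u_{\bfy})\ge0$ by \eqref{eq:pos}. To control the other values of $\bfy$, note that $\E_{\bfy}\Lambda_t^4\le\exp(16\|k_t\|^2)\le q$ for small $\eps$, as in Step 3. By \eqref{eq:crude}, $|Q_g(u_{\bfy})|\lesssim q^4(d+\int\Lambda_t\,dt)^2$. Minkowski's inequality then gives $(\E_{\bfy}Q_g(u_{\bfy})^2)^{1/2}\lesssim q^{11}$. By the Cauchy--Schwarz inequality, $\E_{\bfy}Q_g(u_{\bfy})\ge-O(q^{11-25})$. Now \eqref{eq:tilt} and Step 2 yield
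\[
N^-(k):=\sup_{g\in\cG}\Bigl(-\iint g_2\,k\Bigr)\lesssim1.
\]
For all $(c,\sigma)$ we have $|k|\lesssim q^3$, and hence $0\le N^-(k)\lesssim q^{13}$ by \eqref{eq:crude}. Thus $\E N^-(k)\lesssim1$. Finally, $N(k)\le N^-(k)+N^-(-k)$, and $-k$ has the same law as $k$.
\end{proof}

\begin{prop}\label{prop:rows}
We have $\displaystyle\E\sup_{g\in\cG}\sum_{r=1}^dg(\bfc_r)\lesssim q^4$.
\end{prop}

\begin{proof}
Regard $f$ as a function on $\Omega$. Write $e_{\bfc_r}=1+f+\xi_r$, so that $\E\xi_r=0$, and put $\ell=\sum_r\xi_r$. Since $g(\bfc_r)=Q_g(f+\xi_r)$,
\[
\sum_rg(\bfc_r)=d+\int g_1\,(d\cdot f+\ell)+\frac12\iint g_2\Bigl(d\cdot f\otimes f+2f\otimes\ell+\sum_r\xi_r\otimes\xi_r\Bigr).
\]
By \eqref{eq:chi}, $|f|_*\lesssim\sqrt q$. Next, $\E\|\ell\|^2\le2d^2q$. We have $\|\ell\|_\infty\le4d$ under \eqref{eq:counts}, and $\|\ell\|_\infty\lesssim dq^2$ always. Hence $\E|\ell|_*\lesssim q^{7/2}$. By \eqref{eq:rankone}, all terms except the last contribute $O(q^4)$.

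Off the diagonal blocks, $\sum_r\xi_r\otimes\xi_r$ is four times the average over $S$ of its restrictions to $\Omega_S\times\Omega_{S^c}$. Fix $S$. For independent random vectors $V_m$ and independent signs $\sigma_m$, the symmetrization inequality states that
\[
\E N\Bigl(\sum_m(V_m-\E V_m)\Bigr)\le2\E N\Bigl(\sum_m\sigma_mV_m\Bigr).
\]
Apply it conditionally, first to the variables $c_{ri}$ with $i\in S$ and then to those with $i\notin S$. At the cost of a factor $4$, this replaces $\xi_r$ by $\eta_r$ in the restricted kernel. Since $\theta(a,b)+\theta(b,a)=1$, the result is $q^4/\eps$ times the sum of two kernels: that of Lemma~\ref{lem:core} for $S$, and the transpose of that for $S^c$. The lemma completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
The reflection $a\mapsto q+1-a$ preserves $\pi$, and hence $\cG$. It maps the law of $c_{ri}$ to that of $c_{ri}+1$. So Proposition~\ref{prop:rows} also holds for the points $\bfc_r+\bfone$. We may therefore fix a realization and a number $B\lesssim q^4$ such that
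\[
\sum_r\bigl(g(\bfc_r)+g(\bfc_r+\bfone)\bigr)\le B\qquad\text{for all }g\in\cG.
\]
On the space of sums of functions of two coordinates, the linear functional
\[
g\mapsto\int g\,d\pi^d-\frac1B\sum_r\bigl(g(\bfc_r)+g(\bfc_r+\bfone)\bigr)
\]
is then nonnegative on nonnegative functions. By Farkas' lemma it is the integral against a nonnegative measure on $A^d$. Add to this measure an atom of mass $1/B$ at each $\bfc_r$ and at each $\bfc_r+\bfone$. The result is a probability $P$ all of whose bivariate margins are $\pi\otimes\pi$.

Cut $(0,1)$ into consecutive intervals of lengths $\pi(1),\dots,\pi(q)$. Draw $\bfx$ from $P$, and then draw the components $U_i$ independently and uniformly from the intervals numbered $x_i$. The vector $\bfU$ has pairwise independent uniform components, and an independent copy $\bfU'$ satisfies
\[
\Pr(\bfU<\bfU')\ge\sum_{\bfx}P(\bfx)P(\bfx+\bfone)\ge\frac d{B^2}\gtrsim d^{-5/3}.
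\]
As $\bfX_1<\bfX_2$ implies $T\ge2$, the theorem is proved.
\end{proof}

\end{document}
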